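\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\Opt}{\textsc{Opt}}

\title{Real Time Throughput Maximization with Hidden Deadlines: Does your scheduler need to know how long you will wait?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mottu's advance-notice model, a job of length $p$ is announced at least $tp$ time units before its release, and a single machine tries to maximize the total length of the jobs it finishes on time. We ask what notice is worth when deadlines are never disclosed, so that a waiting job may leave without warning.

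We determine the optimal competitive ratio of deterministic, preemption-free algorithms in this setting for every $t>0$. With $\varphi$ the golden ratio, it is $\frac{t-t^2}{1+t-t^2}$ for $t\le\frac12$, it is $\frac{t}{3t+1}$ for $\frac12\le t\le\varphi$, and it is $\frac1{2+\varphi}\approx0.276$ for $t\ge\varphi$. Thus Mottu's algorithm, which never reads a deadline, is optimal among such algorithms for $t\le\frac12$, and additional notice stops helping exactly at $t=\varphi$. From that point on, restarts do not help either.

For $t\ge4$ we obtain the ratio $\frac1{2+\varphi}$ for every $C$-benevolent weight function. Our algorithms beat the best published ratio of $\frac14$, which was obtained with known deadlines, when $t>1$ for proportional weights and when $t\ge4$ for $C$-benevolent weights.
\end{abstract}

\section{Introduction}

\subsection{Our model}

An input is a finite sequence of jobs, listed in order of announcement. A job $J$ has an announcement time $a(J)$, a release time $r(J)\ge a(J)$, a length $p(J)>0$ and a deadline $d(J)\ge r(J)+p(J)$. It can be started on the single machine at any time between $r(J)$ and its \emph{latest start} $\ell(J)=d(J)-p(J)$. It has \emph{zero slack} if $\ell(J)=r(J)$. Completing $J$ earns its weight $w(J)=f(p(J))$. Weights are \emph{proportional}, meaning $f(p)=p$, unless we say otherwise. They are \emph{$C$-benevolent} if $f$ is convex and strictly increasing with $f(0)=0$. Following Mottu \cite{Mottu}, an input has \emph{$t$-advance-notice} if $r(J)-a(J)\ge t\,p(J)$ for every job.

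In \cite{Mottu} an announcement reveals everything about a job. Yet somebody who can say when they will arrive, and for how long they need a room, may be unable or unwilling to say how long they are prepared to queue for it. Moreover, the algorithm \textsc{Persist} of \cite{Mottu} makes no use of that information: it only asks whether a job can still be started now. This suggests the following class of algorithms.

\begin{definition}
A job $J$ is \emph{available} at time $y$ if $r(J)\le y\le\ell(J)$ and $J$ is neither running nor completed. An algorithm is \emph{blind} if its only information about the input is the following. At time $a(J)$ it learns $r(J)$, $p(J)$ and $w(J)$, and at every time it sees which jobs are available.
\end{definition}

How much notice can a blind algorithm put to use, and what does it gain? Our main result gives the exact answer.

\begin{theorem}\label{thm:main}
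Let $\varphi=\frac{1+\sqrt5}{2}$. On inputs with proportional weights and $t$-advance-notice, the optimal competitive ratio of a deterministic blind algorithm without preemption is
\[
\rho(t)=\begin{cases}
\dfrac{t-t^2}{1+t-t^2} & \text{if } 0<t\le\frac12,\\[2ex]
\dfrac{t}{3t+1} & \text{if } \frac12\le t\le\varphi,\\[2ex]
\dfrac{1}{2+\varphi} & \text{if } t\ge\varphi.
\end{cases}
\]
\end{theorem}

Section \ref{sec:power} gives the algorithms and extends the ratio $\frac1{2+\varphi}$ to $C$-benevolent weights when $t\ge4$. Section \ref{sec:limits} gives the matching adversaries. It also treats restarts, and deadlines that are disclosed on release.

\subsection{Related Works}

Without notice, a deterministic algorithm needs preemption to be competitive. Woeginger \cite{Woeginger} proved that $\frac14$ is the optimal ratio for zero-slack jobs with $C$-benevolent weights when a running job may be revoked. Fung, Poon and Zheng \cite{FPZ} reached $\frac12$ for the same problem with one random bit. Lipton and Tomkins \cite{LT} studied randomized algorithms without preemption.

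Mottu \cite{Mottu} introduced $t$-advance-notice. His preemption-free version of \textsc{Persist} has ratio at least $\frac{t-t^2}{1+t-t^2}$ for $t\le\frac12$ and $\frac15$ for larger $t$, and he showed that $\frac t{2t+1}$ cannot be exceeded. Borodin, He and Mottu \cite{BHM} obtained the best bounds that we know of in the literature, all with known deadlines. For proportional weights they achieve the optimal $\frac t{2t+1}$ when $t\le\frac12$, and $\frac14$ when $t\ge\frac12$. For $C$-benevolent weights they achieve $\frac14$ when $t\ge1$. No positive ratio holds for that whole class when $t<1$ \cite{Mottu,BHM}.

Theorem \ref{thm:main} shows that for $t\le\frac12$ the difference between the ratios of \cite{Mottu} and \cite{BHM} is exactly the value of knowing the deadlines. For $t>1$ we have $\rho(t)>\frac14$, so we improve on \cite{BHM} while using less information. Unknown expiry times have been studied for unit-length items by Bienkowski et al.\ \cite{Bienkowski}. We are not aware of work that combines them with advance notice.

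Several ingredients below are borrowed. Our chains descend from the predecessor chains of \cite{Woeginger,Mottu}. Dividing overlapping jobs between two alternating schedules is an idea found in \cite{FPZ}, where a coin picks the schedule; we use the notice to pick it. Majorization is applied to $C$-benevolent throughput in \cite{BHM}. The recurrence in Theorem \ref{thm:chain} and the use of tiny filler jobs go back to the $\frac14$ bound of Baruah et al.\ \cite{Baruah}. Fillers and a distant deadline also appear in the adversary of \cite{Mottu}.

\subsection{Preliminary}

All algorithms are deterministic and know $t$. An algorithm sees the announcements and available jobs of time $y$ before it acts at time $y$. The job \emph{running at} $y$ is the one on the machine after it has acted. An algorithm \emph{with restarts} may interrupt a job, losing the work done on it, and may start it afresh while it is available. We assume that it makes finitely many starts in any bounded period.

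An algorithm is $\rho$-competitive if $\Alg\ge\rho\cdot\Opt$ on every input, where $\Alg$ is the weight it completes and $\Opt$ is the offline optimum. The adversaries of Section \ref{sec:limits} can be run at any time scale, so their bounds also apply to the asymptotic ratio used in \cite{Mottu}. We often use $\varphi^2=\varphi+1$ and $\varphi-1=1/\varphi$.

What a blind algorithm sees up to time $y$ depends on $\ell(J)$ only through $\min\{\ell(J),y\}$. An adversary may therefore watch the decision at time $y$ and then set $\ell(J)=y$. It may also extend some deadlines after the fact.

\begin{observation}\label{obs:postpone}
Suppose that a blind algorithm, possibly with restarts, completes a job $J$, and that the input has a feasible schedule of weight $V$ which does not use $J$. Then increasing $d(J)$ sufficiently gives an input with the same value of $\Alg$ and with $\Opt\ge V+w(J)$.
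\end{observation}

\begin{proof}
The algorithm last starts $J$ at some time $s\le\ell(J)$. The change is invisible up to time $s$, and afterwards $J$ is running or completed. So the run is unchanged. With a large enough deadline, $J$ can be appended to the given schedule.
\end{proof}

\section{The Power of Notice without Deadlines}\label{sec:power}

\subsection{Phases and Chains}

The algorithms in this section never preempt, and they work in \emph{phases}. A phase begins at the earliest time $x$, not before the end of the previous phase, at which a job is available. Ties between jobs of equal length are always broken by position in the input.

\begin{definition}
The \emph{chain} $I_1,\dots,I_n$ of a phase, with start times $s_1,\dots,s_n$, is defined as follows. Write $p_j=p(I_j)$, $w_j=w(I_j)$ and $e_j=s_j+p_j$.
\begin{itemize}
\item $I_1$ is the longest job available at $x$, and $s_1=x$.
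\item If some job longer than $I_j$ is released in $(x,e_j)$, then $I_{j+1}$ is the longest such job and $s_{j+1}=r(I_{j+1})$. Otherwise $n=j$.
\end{itemize}
We set $p_{n+1}=p_n$ and $w_{n+1}=w_n$, and we write $W_j=w_1+\dots+w_j$.
\end{definition}

The chain is defined from the whole input, including jobs not yet announced at $x$. The repeated last term accounts for a job that is no longer than $I_n$ and that leaves just before $I_n$ ends. A blind algorithm cannot rule this out.

\begin{observation}\label{obs:chain}
The chain has the following properties.
\begin{enumerate}
\item[(a)] $s_j<s_{j+1}<e_j$ for $j<n$, and $e_j\le s_{j+2}$ for $j\le n-2$.
\item[(b)] $e_j\le s_i+p_i+\dots+p_j$ for $i\le j\le n$.
\item[(c)] For $j\le n$, every job that is available at $x$ or released in $(x,e_j)$ has length at most $p_{j+1}$.
\end{enumerate}
\end{observation}

\begin{proof}
The inequalities $s_1<s_2$ and $s_{j+1}<e_j$ hold by definition, and the latter gives (b). The job $I_{j+2}$ is longer than $I_{j+1}$, so it is not released in $(x,e_j)$. Hence $s_{j+2}\ge e_j>s_{j+1}$, which completes (a). Part (c) follows from the choice of $I_1$ and $I_{j+1}$, or from the definition of $n$ when $j=n$.
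\end{proof}

By (a), any set of chain jobs with no two consecutive indices can be run at their times $s_j$. This is feasible whatever the deadlines are, because $I_1$ is available at $s_1$ and every other chain job is started on release.

\begin{definition}
A phase has \emph{cost at most $c$} if there is a nonempty set $K\subseteq\{1,\dots,n\}$, with largest element $k$, such that the algorithm runs exactly the jobs $I_j$ with $j\in K$ at their times $s_j$, ends the phase at $e_k$, and
\[
W_{k+1}\le c\sum_{j\in K}w_j .
\]
\end{definition}

\begin{lemma}\label{lem:charge}
Suppose that the weights are $C$-benevolent. If every phase has cost at most $c$, then $\Opt\le(c+1)\Alg$.
\end{lemma}

\begin{proof}
Take an optimal schedule and delete the jobs that the algorithm completes. This removes weight at most $\Alg$. Each remaining job is available to the algorithm when the optimal schedule starts it, so that start time lies in some phase $[x,e_k)$. Let $G$ be the set of remaining jobs that start in one such phase. It suffices to show that $G$ has weight at most $W_{k+1}$.

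A job of $G$ released by time $x$ is available at $x$. By Observation \ref{obs:chain}(c), a job of $G$ that starts before $e_j$ therefore has length at most $p_{j+1}$.

We claim that any $m$ jobs of $G$ have total length at most the sum of the $m$ largest terms of $p_1\le\dots\le p_{k+1}$, or of all the terms if $m>k+1$. We use induction on $m$, the case $m=0$ being trivial. Put $e_0=x$. Let the earliest of the $m$ jobs start at $y\in[e_{j-1},e_j)$, where $1\le j\le k$, and note that $y\ge s_j$.
\begin{description}
\item[Case 1: $j\ge k+2-m$.] All but the last of the $m$ jobs lie inside $[y,e_k)$, which has length at most $p_j+\dots+p_k$. The last has length at most $p_{k+1}$. This bound uses $k+2-j\le m$ terms.
\item[Case 2: $j\le k+1-m$.] The earliest job has length at most $p_{j+1}\le p_{k+2-m}$, which is the $m$-th largest term. Apply the induction hypothesis to the other $m-1$ jobs.
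\end{description}

The weak majorization inequality \cite{MOA} says the following. If two nonincreasing nonnegative sequences of equal length satisfy $\sum_{i\le m}\xi_i\le\sum_{i\le m}\zeta_i$ for all $m$, then $\sum_if(\xi_i)\le\sum_if(\zeta_i)$ for every increasing convex $f$. Since $f(0)=0$, we may pad our sequences with zeros. The claim then bounds the weight of $G$ by $\sum_{j\le k+1}f(p_j)=W_{k+1}$.
\end{proof}

As a first application we recover the guarantee of \cite{Mottu} in a form that is visibly blind. The rule in the proof is the preemption-free \textsc{Persist}, restated in terms of chains.

\begin{corollary}\label{cor:persist}
There is a blind preemption-free algorithm with ratio $\frac{t-t^2}{1+t-t^2}$ for proportional weights and $0<t\le\frac12$. There is also one with ratio $\frac15$ for $C$-benevolent weights and $t\ge1$.
\end{corollary}

\begin{proof}
Let $\tau=1/t$ in the first case and $\tau=2$ in the second. Start with $j=1$. At time $s_j$, check whether a job of weight more than $\tau w_j$ is released in $(x,e_j)$. If so, the longest such job is $I_{j+1}$, and we wait until $s_{j+1}$ and repeat. If not, run $I_j$ and end the phase.

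In both cases such a job has length $p$ with $tp>p_j$. It is thus announced before $e_j-p_j=s_j$, so the check can be made. If $I_k$ is the job that is run, then
\[
W_{k+1}\le(\tau+1+\tau^{-1}+\cdots)\,w_k=\frac{\tau^2}{\tau-1}\,w_k ,
\]
and Lemma \ref{lem:charge} gives the stated ratios.
\end{proof}

\subsection{An Optimal Algorithm for Proportional Weights}

\textsc{Persist} completes one job per chain. With more notice we can complete every second job, provided that we know in time which parity to choose. Define
\[
P_{-1}=P_0=0,\qquad P_j=p_j+P_{j-2}\quad(1\le j\le n+1).
\]
With proportional weights, $W_j=P_j+P_{j-1}$. For a parameter $b\ge\varphi$, the \emph{stopping index} of the chain is the least $k\in\{1,\dots,n\}$ with $P_{k+1}\le bP_k$.

\begin{lemma}\label{lem:stop}
For $b\ge\varphi$, every chain has a stopping index $k$. Moreover, $p_{j+1}>(b-1)W_j$ for all $1\le j<k$.
\end{lemma}

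\begin{proof}
If no index below $n$ qualifies, then $P_n>bP_{n-1}$. This holds for $n=1$ as well. Hence
\[
P_{n+1}=p_n+P_{n-1}\le(1+1/b)P_n\le bP_n ,
\]
where the last step uses $b\ge\varphi$. So $k$ exists. For $1\le j<k$ we have both $P_{j+1}>bP_j$ and $P_j>bP_{j-1}$. Therefore
\[
p_{j+1}=P_{j+1}-P_{j-1}>bP_j-P_{j-1}=(b-1)W_j+(P_j-bP_{j-1})>(b-1)W_j .\qedhere
\]
\end{proof}

Up to the stopping index, then, each chain job is long compared with all its predecessors together. Its notice will reach back to the beginning of the phase, which lets the algorithm plan the whole phase at once.

\begin{algorithm}[H]
\caption{A phase of $b$-\textsc{Alternate} beginning at time $x$, where $b\ge\varphi$}
\begin{algorithmic}[1]
\State Build the chain using only the jobs announced by time $x$
\State $k\gets$ the stopping index of this chain
\State Run $I_j$ at time $s_j$ for each $j\le k$ with $j\equiv k\pmod 2$, and idle otherwise
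\State End the phase at $e_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alternate}
Let $t>0$ and $b=\max\{\varphi,\,1+1/t\}$. The blind algorithm $b$-\textsc{Alternate} is $\frac1{2+b}$-competitive on inputs with proportional weights and $t$-advance-notice.
\end{theorem}

\begin{proof}
Consider the true chain of a phase and its stopping index $k$. Since $t(b-1)\ge1$, Lemma \ref{lem:stop} and Observation \ref{obs:chain} give, for every $j<k$,
\[
a(I_{j+1})\le s_{j+1}-t\,p_{j+1}<e_j-W_j\le x .
\]
So $I_1,\dots,I_k$ are announced by time $x$. By induction on $j$, they are also the first $k$ jobs of the chain that the algorithm builds.

In either chain, the $(k+1)$-st length is the maximum of $p_k$ and the lengths of the jobs under consideration that are released in $(x,e_k)$. Ignoring unannounced jobs cannot increase it. Hence the algorithm's chain also has stopping index $k$.

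The algorithm earns $P_k$ in the phase, and in the true chain $W_{k+1}=P_{k+1}+P_k\le(1+b)P_k$. Every phase thus has cost at most $1+b$, and Lemma \ref{lem:charge} applies.
\end{proof}

The ratio $\frac1{2+b}$ equals $\frac t{3t+1}$ for $t\le\varphi$ and $\frac1{2+\varphi}$ for $t\ge\varphi$. Together with Corollary \ref{cor:persist}, this proves the positive half of Theorem \ref{thm:main}.

\subsection{Beyond Proportionality}

If $f$ is steep, the weights along a chain can grow quickly while the lengths hardly change. No fixed amount of notice then reveals the chain up to its stopping index. We can still see a bounded number of steps ahead, and four steps turn out to be enough.

\begin{observation}\label{obs:look}
Let $h\le t$ be a positive integer. At time $s_i$, a blind algorithm that knows $I_i$ can determine, for each $j$ with $i\le j\le\min\{n,i+h-1\}$, whether $j=n$ and, if not, which job is $I_{j+1}$.
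\end{observation}

\begin{proof}
We have $e_j\le s_i+hp_j$. So every job that is longer than $I_j$ and released before $e_j$ is announced before $s_i$. Apply this for $j=i,i+1,\dots$ in turn.
\end{proof}

Our algorithm runs $I_1,I_3,I_5,\dots$ until it sees a way to finish the phase with cost at most $1+b$. Suppose that it reaches time $s_i$, with $i$ odd, having run $I_1,I_3,\dots,I_{i-2}$. Its \emph{debt} is
\[
D=W_{i-1}-(1+b)(w_1+w_3+\dots+w_{i-2}),
\]
with $D=0$ for $i=1$. Let $N=n-i+1$ be the number of chain jobs left, and write $v_m=w_{i+m-1}$. Thus $v_1<\dots<v_N=v_{N+1}$. For each $m\le\min\{N,4\}$ we consider the following \emph{ending} of the phase.
\[
\begin{array}{c|l|l}
m&\text{jobs still to be run}&\text{final debt}\\\hline
1&I_i&u_1=D+v_2-bv_1\\
2&I_{i+1}&u_2=D+v_1+v_3-bv_2\\
3&I_i,\ I_{i+2}&u_3=u_1+v_4-bv_3\\
4&I_{i+1},\ I_{i+3}&u_4=u_2+v_5-bv_4
\end{array}
\]
In each row, $u_m$ equals $W_{i+m}$ minus $1+b$ times the total weight run in the phase. So an ending with $u_m\le0$ gives a phase of cost at most $1+b$. If instead we run $I_i$ and move on to index $i+2$, the new debt is $u_1$.

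\begin{algorithm}[H]
\caption{A phase of $(h,b)$-\textsc{Leapfrog}, where $h\in\{2,4\}$}
\begin{algorithmic}[1]
\State $i\gets1$, $D\gets0$
\Loop
\State At time $s_i$, compute $u_m$ for all $m\le\min\{N,h\}$
\If{one of these satisfies $u_m\le0$}
\State Carry out the first such ending and end the phase
\Else
\State Run $I_i$, and set $D\gets u_1$ and $i\gets i+2$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
On inputs with $C$-benevolent weights and $t$-advance-notice, $(2,2)$-\textsc{Leapfrog} is $\frac14$-competitive if $t\ge2$, and $(4,\varphi)$-\textsc{Leapfrog} is $\frac1{2+\varphi}$-competitive if $t\ge4$. Both are blind, and neither needs to know $f$.
\end{theorem}

\begin{proof}
By Observation \ref{obs:look}, the required values $u_m$ can be computed at time $s_i$. We show that whenever they are all positive, the job $I_{i+2}$ exists. The algorithm is then well defined. Since the chain is finite, every phase finishes with cost at most $1+b$, and Lemma \ref{lem:charge} gives the ratio $\frac1{2+b}$. In each case we maintain an invariant that clearly holds for $i=1$.

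\begin{description}
\item[Case 1: $(h,b)=(2,2)$.] The invariant is $2D\le v_1$. Suppose that all the computed $u_m$ are positive. If $N=1$, then $u_1=D-v_1<0$, so $N\ge2$. From $u_1>0$ we get $v_2>2v_1-D\ge v_1+D$. If $N=2$, this gives $u_2=D+v_1-v_2<0$, so $N\ge3$. Finally, $u_2>0$ gives
\[
v_3>2v_2-v_1-D=2u_1+3(v_1-D)\ge2u_1 ,
\]
which is the invariant at index $i+2$.

\item[Case 2: $(h,b)=(4,\varphi)$.] The invariant is that $\varphi D\le v_1$, and that $D=0$ or $N\ge3$. Suppose again that all the computed $u_m$ are positive. If $N\le2$, then $D=0$. In that case $N=1$ gives $u_1=(1-\varphi)v_1<0$, and $N=2$ gives $u_2=v_1-v_2/\varphi=-u_1/\varphi<0$. So $N\ge3$.

Expanding the definitions and using $\varphi^2=\varphi+1$, we obtain
\begin{align}
v_3-\varphi u_1&=u_2+\varphi(v_1-\varphi D)>0,\label{eq:one}\\
v_4-\varphi u_2&=u_3+\varphi(v_2-\varphi D)>0.\label{eq:two}
\end{align}
If $N=3$, then $u_3=u_1-v_3/\varphi<0$ by \eqref{eq:one}. If $N=4$, then $u_4=u_2-v_4/\varphi<0$ by \eqref{eq:two}. Hence $N\ge5$, and at least three chain jobs are left at index $i+2$. Together with \eqref{eq:one}, this is the invariant at index $i+2$.\qedhere
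\end{description}
\end{proof}

\section{The Limitations of Notice without Deadlines}\label{sec:limits}

Throughout this section, weights are proportional and $\beta=1/t$. To \emph{fill} an interval is to tile it with zero-slack jobs of length at most $\varepsilon/t$. These \emph{fillers} have $t$-advance-notice if they are announced $\varepsilon$ before the interval begins. We place the origin of time late enough for the initial jobs to be announced with the required notice.

\subsection{A Negative Result for Preemption-Free Algorithms}

The adversary offers a sequence of jobs, each slightly overlapping the next. If the algorithm starts one of them, the next leaves on release. A job that the algorithm passes over stays a little longer, so an offline schedule can run all of those back to back. The difficulty is that each job must be announced late enough to be withheld if the algorithm starts the job two places before it.

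\begin{theorem}\label{thm:chain}
On inputs with $t$-advance-notice, no blind algorithm without preemption has ratio greater than $\frac{t-t^2}{1+t-t^2}$ if $0<t\le\frac12$, or greater than $\frac t{3t+1}$ if $t\ge\frac12$.
\end{theorem}

\begin{proof}
Let $c^*=\frac{\beta^2}{\beta-1}$ if $\beta\ge2$, and $c^*=2+\beta$ if $\beta\le2$. The claimed bound is $\frac1{c^*+1}$, and $1+\beta<c^*\le2+\beta$. Fix $c\in(1+\beta,c^*)$.

\emph{The lengths.} We have $q^2-cq+c>0$ for all $q\ge\beta$. If $\beta\le2$, this is because $0<c<4$. If $\beta\ge2$, it is because $q^2/(q-1)$ is increasing for $q\ge2$.

Set $q_1=c-1>\beta$, and set $q_{k+1}=c(1-1/q_k)$ as long as $q_k\ge\beta$. Then $q_k-q_{k+1}=(q_k^2-cq_k+c)/q_k>0$. If the sequence never fell below $\beta$, it would converge to a root of $q^2-cq+c$ in $[\beta,\infty)$, which is impossible. Let $n\ge2$ be the first index with $q_n<\beta$.

Put $p_1=1$ and $p_{k+1}=q_kp_k$ for $k<n$. Choose $p_{n+1}>0$ with
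\begin{equation}\label{eq:last}
q_np_n\le p_{n+1}<\beta p_n .
\end{equation}
For $2\le k\le n$ we have $q_kp_k=c(p_k-p_{k-1})$. As $p_1+p_2=cp_1$, summing gives
\begin{equation}\label{eq:sum}
p_1+\dots+p_{k+1}\ge c\,p_k\qquad(1\le k\le n).
\end{equation}
Since the ratios $q_k$ decrease, we also have $p_k\le(c-1)p_{k-1}$ for $2\le k\le n$. This rearranges to the first inequality in
\begin{equation}\label{eq:late}
p_{k+1}=c(p_k-p_{k-1})\le(c-2)(p_k+p_{k-1})<\beta(p_k+p_{k-1})\qquad(2\le k<n).
\end{equation}

\emph{The adversary.} Let $\varepsilon>0$ be sufficiently small in terms of $t$ and $p_1,\dots,p_{n+1}$. Put $\sigma_k=p_1+\dots+p_{k-1}$. The job $J_k$, if it is ever announced, has length $p_k$ and release time $r_k=\sigma_k-k\varepsilon$. The jobs $J_1$ and $J_2$ are announced at the outset.

For $k=1,\dots,n$, if the algorithm has started nothing by time $\sigma_k$, the adversary sets $\ell(J_k)=\sigma_k$. If in addition $k+2\le n$, it announces $J_{k+2}$ at time $\sigma_k+\varepsilon$. The notice given is $p_k+p_{k+1}-(k+3)\varepsilon$, which is at least $t\,p_{k+2}$ by \eqref{eq:late}.

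If the algorithm never starts a job, then $\Alg=0<\Opt$. Otherwise its first job is some $J_k$ with $k\le n$, started at a time in $[r_k,\sigma_k]$. The adversary sets $\ell(J_k)=\sigma_k$ and finishes the input as follows.
\begin{itemize}
\item It gives $J_{k+1}$ zero slack. If $k<n$, this job has been announced already. If $k=n$, it is announced at $\sigma_n+\varepsilon$, with notice $p_n-(n+2)\varepsilon\ge t\,p_{n+1}$ by \eqref{eq:last}.
\item At time $\sigma_k+\varepsilon$ it announces fillers for $[\sigma_k+2\varepsilon,\,r_{k+1})$.
\end{itemize}

\emph{The outcome.} The jobs $J_1,\dots,J_{k-1}$ have left, and the machine is busy until at least $r_k+p_k>r_{k+1}$. The algorithm therefore misses the fillers and $J_{k+1}$, so $\Alg=p_k$.

An offline schedule can run $J_j$ at $\sigma_j$ for each $j<k$, then the fillers, and then $J_{k+1}$. It does not use $J_k$, and by \eqref{eq:sum} its weight is at least $cp_k-(k+3)\varepsilon$. Observation \ref{obs:postpone} now gives an input with $\Alg=p_k$ and
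\[
\Opt\ge(c+1)p_k-(n+3)\varepsilon .
\]
Let $\varepsilon\to0$ and then $c\to c^*$.
\end{proof}

\subsection{A Negative Result for Any Amount of Notice}

The next construction has only three long jobs, all announced at the outset.

\begin{theorem}\label{thm:golden}
For every $t>0$, no blind algorithm has ratio greater than $\frac1{2+\varphi}$ on inputs with $t$-advance-notice, even if it uses restarts.
\end{theorem}

\begin{proof}
An algorithm with restarts could abandon a job in favour of fillers, so we announce them gradually. Fix a small $\varepsilon>0$ and put $\eta=\varepsilon/(t+1)$. A \emph{stream from} $z$ consists of zero-slack jobs of length $\eta$, released at $z,z+\eta,z+2\eta,\dots$, each announced exactly $t\eta$ before its release. To \emph{cut} the stream at a time $y\ge z$ is to announce none of its jobs after $y$. Its jobs then cover $[z,y]$, and all of them end by $y+\varepsilon$. If the algorithm runs other jobs throughout $[z,y)$, it earns at most $\varepsilon$ from the stream.

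The adversary announces a zero-slack job $A$ of length $1$ released at time $0$, and two jobs $B,B'$ of length $\varphi$ released at $1-\varepsilon$. It also starts a stream from $0$. It cuts this stream at the first time $y\ge0$ at which $A$ is not running, or at $1-\varepsilon$ if that is earlier.

\begin{description}
\item[Case 1:] $A$ is running throughout $[0,1-\varepsilon]$. The adversary gives $B$ and $B'$ zero slack, so the algorithm loses both. If it does not complete $A$, then $\Alg\le\varepsilon$ and $\Opt\ge1$.

If it completes $A$, then $\Alg\le1+\varepsilon$. The stream jobs that end by $1-\varepsilon$, followed by $B$, form a schedule of weight at least $1-2\varepsilon+\varphi$. Applying Observation \ref{obs:postpone} to $A$ gives $\Opt\ge2+\varphi-2\varepsilon$.

\item[Case 2:] $A$ is not running at some time in $[0,1-\varepsilon]$. Then $A$ is lost. The adversary starts a second stream from time $1$. It can do so because the first announcement is due at $1-t\eta>1-\varepsilon$.

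Let $y$ be the first time, from time $1$ on, at which the algorithm is not running one of $B,B'$ with more than $\varepsilon$ of its execution left. If this has not happened by time $3$, let $y=3$. The adversary cuts the second stream at $y$ and sets $\ell(B)=\ell(B')=y$.

An execution of $B$ or $B'$ can have at most $\varepsilon$ left only from time $1+\varphi-2\varepsilon>1$ on. By the choice of $y$, neither job is therefore completed by time $y$. Neither can be started after $y$, so at most one is completed. If neither is, then $\Alg\le2\varepsilon$ and $\Opt\ge1$.

Otherwise, say that $B$ is completed, so that $\Alg\le\varphi+2\varepsilon$. Then $B$ is running at $y$, and either $y=3$ or $B$ has at most $\varepsilon$ left. In both cases $y\ge1+\varphi-2\varepsilon$. An offline schedule can run $A$, then the jobs of the second stream that end by $y$, and then $B'$ at time $y$. Its weight is at least $1+(\varphi-3\varepsilon)+\varphi$. Applying Observation \ref{obs:postpone} to $B$ gives $\Opt\ge1+3\varphi-3\varepsilon$.
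\end{description}
Since $(1+3\varphi)/\varphi=2+\varphi$, letting $\varepsilon\to0$ proves the bound in both cases.
\end{proof}

Theorems \ref{thm:chain} and \ref{thm:golden} complete the proof of Theorem \ref{thm:main}. As proportional weights are $C$-benevolent, Theorems \ref{thm:alternate}, \ref{thm:convex} and \ref{thm:golden} also give the following.

\begin{corollary}
Whether or not restarts are allowed, the optimal ratio of a deterministic blind algorithm is $\frac1{2+\varphi}$ for proportional weights with $t\ge\varphi$, and for the class of all $C$-benevolent weights with $t\ge4$.
\end{corollary}

\subsection{Disclosing Deadlines on Release}

A customer might leave the deadline out of the notice but state it on arrival. Such an algorithm still cannot reach the ratio $\frac t{2t+1}$.

\begin{theorem}\label{thm:release}
Let $t>0$, and let $\lambda$ be the positive solution of $\lambda=1+\frac1t+\frac1\lambda$. Suppose that $r(J)$ and $p(J)$ are revealed at time $a(J)$, and that $d(J)$ is revealed at time $r(J)$. On inputs with $t$-advance-notice, no algorithm without preemption has ratio greater than $\frac1{1+\lambda}$, which is less than $\frac t{2t+1}$.
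\end{theorem}

\begin{proof}
Announce a zero-slack job $A$ of length $1$ released at $0$, and a job $B$ of length $\lambda$ released at $1-\varepsilon$. If the algorithm starts $A$, fill $[2\varepsilon,1-\varepsilon)$ and give $B$ zero slack. Then $\Alg=1$ and $\Opt\ge1+\lambda-3\varepsilon$.

Otherwise set $\ell(B)=1+(2+\beta)\lambda$. If $B$ is never started, then $\Alg=0$. If it is started at time $s$, we proceed as in \cite{Mottu}. At time $s+\varepsilon$, announce fillers for $[s+2\varepsilon,s+\lambda-\varepsilon)$ and a zero-slack job $C$ of length $\beta(\lambda-2\varepsilon)$ released at $s+\lambda-\varepsilon$. Then $\Alg=\lambda$. An offline schedule completes every job, running $B$ at time $1$ if $s\ge1+\lambda$ and directly after $C$ otherwise. Hence
\[
\Opt\ge1+(2+\beta)\lambda-(3+2\beta)\varepsilon=(1+\lambda)\lambda-(3+2\beta)\varepsilon .
\]
Let $\varepsilon\to0$. The last assertion holds because $1+\lambda>2+\frac1t$.
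\end{proof}

To compare the three models for $t\le\frac12$, consider the reciprocal of the optimal ratio. It is $2+\frac1t$ when the notice contains the deadline \cite{Mottu,BHM}. By Theorem \ref{thm:main}, hiding the deadline altogether adds exactly $\frac t{1-t}$. By Theorem \ref{thm:release}, hiding it only until release already adds at least $\frac1\lambda>\frac t{1+2t}$. Both penalties are $t+O(t^2)$ as $t\to0$. With short notice, then, almost all the benefit of knowing a deadline comes from knowing it before the job is released.

\section{Conclusion, Open Problems and Extensions}

We determined the optimal ratio of deterministic blind algorithms without preemption, for proportional weights and every amount of notice. If you will not tell your scheduler how long you can wait, then notice improves its guarantee up to $\varphi$ times the length of your job, and no further. Four lengths of notice give the same guarantee for all $C$-benevolent weights.

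Three questions remain open. First, for $C$-benevolent weights, the threshold at which blind preemption-free algorithms reach $\frac1{2+\varphi}$ lies between $\varphi$ and $4$, and we do not know its value. Second, we have no algorithm matching Theorem \ref{thm:release}, whose bound tends to $1/\varphi^2$ as $t\to\infty$. Third, our adversaries choose deadlines in response to the algorithm's decisions, so they do not settle the ratio of randomized blind algorithms against an oblivious adversary.

\end{document}
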